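# A Tverberg Theorem for the Composed Examples of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Balcázar, Dai, Tanaka, and Watanabe treat the soft margin Support Vector Machine as a hard margin machine on *composed examples*, the centroids of $k$ equally labeled examples. We ask when some labeling forces the machine to return zero, wherever the examples are located. For $r$ classes in $\mathbb R^n$, this happens exactly when there are at least $rk+(r-1)n$ examples. Our main theorem answers the question when only the bases of a given matroid may be composed: it happens exactly when $r$ disjoint bases remain after any $(r-1)n$ examples are deleted. This holds for every $r$, and contains both Tverberg's theorem ($k=1$) and Edmonds' base packing theorem ($n=0$). For prime powers $r$ we extend it to continuous composition rules, which determines the chromatic number of the Kneser graph of every matroid.

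**Keywords** Support Vector Machine · Reduced convex hull · Tverberg partition · Matroid base packing · Combinatorial dimension

## 1 Introduction

A soft margin *Support Vector Machine* (SVM) with parameter $D=1/k$ looks for the closest points of two reduced convex hulls [7, 8]. Balcázar et al. [4] describe these as the ordinary convex hulls of *composed examples*, each of which is the centroid of $k$ examples from one class. They show that the machine returns the zero vector exactly when the hulls meet, and propose to raise $k$ until this no longer happens.

Raising $k$ shrinks the hulls whether or not the labels carry any information. We therefore ask about the limits of this remedy. *How many examples guarantee that, wherever they lie, some labeling with $r$ classes leaves a point common to all $r$ hulls?* We call such a labeling *collapsing*.

For $k=1$ the answer is $(r-1)(n+1)+1$, by Tverberg's theorem [21]; see [11] for a survey and [20] for a connection with multiclass SVMs. For larger $k$ one cannot just partition the composed examples, since they share original examples and each original example gets only one label. Applying Tverberg's theorem to disjoint groups gives the bound $k((r-1)(n+1)+1)$. A Tverberg partition that tolerates $r(k-1)$ deletions is also collapsing, but needs about $r^2k$ points when $k$ is large [13]. We prove that the exact answer is

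$$rk+(r-1)n .$$

Since $rk$ examples are needed merely to make the hulls nonempty, the price of making them meet does not depend on $k$. One of our lemmas also shows that the combinatorial dimension studied in [4] is $2k+n-1$ in the worst case. It was bounded there by $k(n+1)$, and an improvement was left open.

Our main result, Theorem 5.2, allows restrictions on which examples may be composed. For instance, one may forbid averaging two measurements from the same source. Suppose that the permitted groups are the bases of a matroid. We prove that every placement of the examples has a collapsing labeling if and only if $r$ disjoint bases remain after any $(r-1)n$ examples are deleted. We also give an equivalent rank inequality, which for $n=0$ is Edmonds' base packing theorem [12].

We know of no earlier statement of either theorem. The matroidal Tverberg theorem of [5] concerns ordinary hulls of independent sets, whereas our classes are spanning sets and our hulls are images of base polytopes. Our fixed point argument descends from the topological Rado theorem of Aharoni and Berger [1] and the colorful Helly theorem of Kalai and Meshulam [17]. The new ingredients are a bound on the supports of faces and the use of a different polytope for each contraction of the matroid.

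For prime powers $r$ we then replace averaging by an arbitrary continuous rule. This extends the topological Tverberg theorem [6, 22], and it extends Lovász's theorem on Kneser graphs [18] from uniform matroids to all matroids. As an example, color the spanning trees of a graph so that edge-disjoint trees get different colors. Alishahi and Hajiabolhassan [2] proved that, for large dense graphs, the number of colors needed equals the edge connectivity. We obtain this for every 4-edge-connected graph, and an exact formula for all other graphs.

## 2 Multiclass Machines, Reduced Hulls, and Topology

We are given examples $\boldsymbol x_i\in\mathbb R^n$, indexed by $E=\{1,\dots,m\}$; they need not be distinct. A *labeling* assigns to each $i$ a class $y_i\in[r]=\{1,\dots,r\}$, where $r\ge2$. Each class $j$ has its own soft margin parameter $D_j=1/k_j$, with $k_j$ a positive integer. Its reduced convex hull is

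$$H_j=\Big\{\sum_{i:\,y_i=j}s_i\boldsymbol x_i\ :\ \sum_{i:\,y_i=j}s_i=1,\ \ 0\le s_i\le D_j\Big\}.$$

This is the convex hull of the centroids of $k_j$ examples of class $j$. It is empty if the class has fewer than $k_j$ members. The labeling is *collapsing* if $H_1\cap\dots\cap H_r\ne\emptyset$.

To explain the name, consider the following problem, which is essentially the multiclass machine of [16]. For $r=2$ and $k_1=k_2$ it is the soft margin problem of [4], up to scaling.

**Multiclass Soft Margin (P1)**

$$\begin{array}{ll}\text{min.}&\frac12\sum_j\|\boldsymbol w_j\|^2-\sum_j\theta_j+\sum_iD_{y_i}\xi_i\\[2pt] \text{s.t.}&\sum_j\boldsymbol w_j=\boldsymbol 0,\qquad \boldsymbol w_{y_i}\cdot\boldsymbol x_i\ge\theta_{y_i}-\xi_i,\qquad \xi_i\ge0 .\end{array}$$

When all hulls are nonempty, its dual is as follows, where $\bar{\boldsymbol z}$ is the mean of the $\boldsymbol z_j$.

**Closest Points (P2)**

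$$\text{min.}\quad \tfrac12\sum_j\|\boldsymbol z_j-\bar{\boldsymbol z}\|^2\qquad\text{s.t.}\quad \boldsymbol z_j\in H_j .$$

The solutions are related by $\boldsymbol w_j=\boldsymbol z_j-\bar{\boldsymbol z}$. Thus a labeling is collapsing exactly when (P1) returns zero for every weight vector.

**Remarks on Notations** We use $i$ for examples, $j$ for classes, and $\boldsymbol e_l$ for unit vectors. The *support* of a vector is the set of its nonzero coordinates. The support $\operatorname{supp}G$ of a set $G$ is the union of the supports of its points. A polytope counts as one of its own faces. "$(-1)$-connected" means nonempty, as does the vanishing of the reduced homology group $\tilde H_{-1}$.

### 2.1 Tools from Topology

The *nerve* of a finite family of sets is the simplicial complex of its subfamilies that have a common point. We use the following standard facts [9].

**Fact 1** *The union of a family of faces of a polytope is homotopy equivalent to the nerve of the family. If the union contains all faces of dimension at most $d$, where $d\ge0$, then it is $(d-1)$-connected.*

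The first statement is the nerve theorem. The second holds because the polytope is contractible and is obtained from the union by attaching cells of dimension greater than $d$.

**Fact 2** *Every continuous map from a contractible finite simplicial complex to itself has a fixed point.*

The next fact is needed only in Sect. 6.

**Fact 3** (Volovikov [22]) *Let $p$ be a prime, and let $(\mathbb Z_p)^a$ act on a finite cell complex $K$ and on the sphere $S^d$, with no point of either fixed by the whole group. If $\tilde H_q(K;\mathbb F_p)=0$ for all $q\le d$, then there is no equivariant map $K\to S^d$.*

### 2.2 The Case of Two Classes

For $r=2$, linear algebra suffices. Let $m\ge k_1+k_2+n$, and take a vertex $\boldsymbol t$ of the nonempty polytope

$$\Big\{\boldsymbol t\in[-D_2,D_1]^m\ :\ \sum_it_i=0,\ \ \sum_it_i\boldsymbol x_i=\boldsymbol 0\Big\}.$$

At least $m-n-1\ge k_1+k_2-1$ coordinates are at a bound. So either $k_1$ of them equal $D_1$, or $k_2$ of them equal $-D_2$. Hence the positive and negative parts of $\boldsymbol t$ have the same total $\mu\ge1$. Label the examples by the sign of $t_i$, breaking ties arbitrarily. The weights $|t_i|/\mu$ then give a common point of $H_1$ and $H_2$.

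Here a sign records the label. With more classes we need another way to keep the classes apart.

## 3 A Formulation without Labels

### 3.1 Overlapping Classes

We first allow every example to take part in every class.

**Overlapping Classes (P3)**

$$\begin{array}{ll}\text{find}&\boldsymbol s=(s_{ij})\in\mathbb R^{E\times[r]}\\[2pt] \text{s.t.}&0\le s_{ij}\le D_j,\qquad \sum_is_{ij}=1\ \text{ for all }j,\\[2pt] &\sum_is_{i1}\boldsymbol x_i=\dots=\sum_is_{ir}\boldsymbol x_i .\end{array}$$

Call $\boldsymbol s$ *disjoint* if for each $i$ at most one $s_{ij}$ is nonzero. A collapsing labeling exists if and only if (P3) has a disjoint solution, since unused examples may be labeled arbitrarily. Solutions that are not disjoint are easy to find: give all classes the same weights. We will show that the polytope of solutions has faces with such small supports that a disjoint solution must exist as well.

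### 3.2 Supports of Faces

For a nonempty polytope $R$ in a nonnegative orthant, define its *excess* by

$$\omega(R)=\max\{\,|\operatorname{supp}G|-\dim G\ :\ G\text{ a nonempty face of }R\,\}.$$

In particular, a vertex has at most $\omega(R)$ nonzero coordinates, and every face has excess at most $\omega(R)$.

**Lemma 3.1** *The following hold whenever the polytopes are nonempty.*

(a) *The polytope $\{\boldsymbol s:0\le s_i\le D,\ \sum_is_i=\mu\}$ has excess at most $\lceil\mu/D\rceil$.*

(b) *$\omega(R\times R')=\omega(R)+\omega(R')$.*

(c) *If $L$ is defined by $q$ affine equations, then $\omega(R\cap L)\le\omega(R)+q$.*

*Proof* By nonnegativity, a face has the same support as any point of its relative interior.

(a) Suppose such a point has $a$ coordinates equal to $D$, and $b$ coordinates strictly between $0$ and $D$. If $b=0$, the face is a vertex and $a=\mu/D$. Otherwise it has dimension $b-1$, and $a<\mu/D$. Then $(a+b)-(b-1)=a+1\le\lceil\mu/D\rceil$.

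(b) The faces of a product are the products of faces.

(c) Let $\boldsymbol s$ lie in the relative interior of a face $G'$ of $R\cap L$. Let $G$ be the face of $R$ that has $\boldsymbol s$ in its relative interior. Then $G'=G\cap L$, the two faces have the same support, and $\dim G'\ge\dim G-q$. □

As a first application we return to the setting of [4]. There are two classes, $k_1=k_2=k$, and the hulls are nonempty and disjoint. For a closest pair $\boldsymbol z_1,\boldsymbol z_2$, the solution consists of $\boldsymbol w=\boldsymbol z_1-\boldsymbol z_2$ and the thresholds $\boldsymbol w\cdot\boldsymbol z_1$ and $\boldsymbol w\cdot\boldsymbol z_2$. The *combinatorial dimension* is the largest size of an inclusion-minimal set of examples with this solution.

**Proposition 3.2** *For all $k,n\ge1$, the combinatorial dimension is at most $2k+n-1$, and this bound is attained.*

*Proof* Take a minimal set, and let $R$ be the product of the weight polytopes of its two classes. Then $\omega(R)\le2k$. Let $\boldsymbol d(\boldsymbol s)$ be the difference of the two weighted means. By optimality, $\boldsymbol w\cdot\boldsymbol d(\boldsymbol s)\ge\|\boldsymbol w\|^2$ on $R$, so equality defines a face. As $\boldsymbol w\ne\boldsymbol 0$, the condition $\boldsymbol d(\boldsymbol s)=\boldsymbol w$ imposes only $n-1$ further equations on this face. By Lemma 3.1(c), some optimal $\boldsymbol s$ has at most $2k+n-1$ nonzero coordinates. Its support has the same solution, and so is the whole minimal set.

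For equality, let class 2 consist of $k$ examples at the origin. Let class 1 consist of $\boldsymbol e_1,\dots,\boldsymbol e_n$ and $k-1$ examples at $\frac1{2n}(1,\dots,1)$. The coordinate sum of $\boldsymbol z_1$ is smallest exactly when these $k-1$ examples have weight $1/k$. For a given coordinate sum, the norm is smallest exactly when the coordinates are equal. So the optimal weights are unique, each $\boldsymbol e_l$ has weight $1/(kn)$, and no example can be omitted. □

## 4 Finding Disjoint Classes

By Lemma 3.1, a vertex of (P3) has at most $\sum_jk_j+(r-1)n$ nonzero coordinates. If this is at most $m$, there is room for them to belong to different examples. The following lemma achieves this. One should think of $R_F$ as the problem that remains when all classes agree to use the examples of $F$ in the same way.

**Lemma 4.1** *For each proper subset $F$ of $E$, let $R_F$ be a nonempty polytope in $\mathbb R_{\ge0}^{(E\setminus F)\times[r]}$. Assume the following.*

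(i) *If $F\subseteq F'$, then every point of $R_{F'}$ is the restriction of a point of $R_F$.*

(ii) *For each $F$, either $\boldsymbol 0\in R_F$ or $\omega(R_F)\le|E\setminus F|$.*

*Then $R_\emptyset$ contains a disjoint point.*

*Proof* Put $V=E\times[r]$, and call the sets $\{i\}\times[r]$ *blocks*. A set $A\subseteq V$ is *closed* if it meets no block in exactly $r-1$ elements. For $Z\subseteq V$, let $\operatorname{cl}Z$ be obtained by completing every block that $Z$ meets in $r-1$ elements. This set is closed, contains $Z$, and is monotone in $Z$.

For a closed set $A\ne V$, let $F(A)$ be the set of examples whose blocks lie in $A$, and put

$$c(A)=|V\setminus A|-|E\setminus F(A)| .$$

A block with $b$ elements outside $A$ contributes $\max(b-1,0)$ to $c(A)$, and $b\ne1$. Hence $c(A)\ge1$, and $c$ strictly decreases when a closed set is enlarged to another one.

Let $\Lambda$ be the simplicial complex of chains of closed sets other than $V$. A chain with smallest member $A$ has at most $c(A)$ members, and so has dimension at most $c(A)-1$. The empty set is closed, so $\Lambda$ is a cone and is contractible.

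For each vertex $A$ of $\Lambda$, define the simplicial complex

$$Y_A=\{Z\subseteq V\setminus A\ :\ \text{some point of }R_{F(A)}\text{ vanishes on }Z\}.$$

By (i), $A\subseteq A'$ implies $Y_{A'}\subseteq Y_A$.

We claim that $Y_A$ is $(c(A)-2)$-connected. Write $F=F(A)$. If $\boldsymbol 0\in R_F$, then $Y_A$ is the full simplex on the nonempty set $V\setminus A$. Otherwise, regard $Y_A$ as the nerve of the faces $R_F\cap\{s_v=0\}$, for $v\in V\setminus A$. By (ii), any face $G$ of $R_F$ with $\dim G\le c(A)-1$ satisfies

$$|\operatorname{supp}G|\le c(A)-1+|E\setminus F|=|V\setminus A|-1 .$$

So some coordinate in $V\setminus A$ vanishes on $G$. The claim follows from Fact 1.

Next we construct a continuous map $f:\Lambda\to Y_\emptyset$ such that

$$f(\tau)\subseteq Y_{\min\tau}\quad\text{for every simplex }\tau\text{ of }\Lambda. \tag{1}$$

Send each vertex $A$ to a point of $Y_A$, and proceed by induction on dimension. Let $\tau$ have dimension $d\ge1$ and smallest member $A$. Its boundary has already been mapped into $Y_A$, because the smallest member of each of its faces contains $A$. Since $d-1\le c(A)-2$, the map extends over $\tau$ inside $Y_A$.

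Now suppose that $R_\emptyset$ has no disjoint point. Then each $Z\in Y_\emptyset$ omits at least two elements of some block, so $\operatorname{cl}Z\ne V$. Therefore $Z\mapsto\operatorname{cl}Z$ defines a simplicial map $g$ from the barycentric subdivision of $Y_\emptyset$ to $\Lambda$. By Fact 2, $g\circ f$ has a fixed point $p$.

Let $\tau$ be the simplex with $p$ in its relative interior, and let $A=\min\tau$. By (1), $f(p)\in Y_A$. So $p=g(f(p))$ lies in a simplex whose vertices all have the form $\operatorname{cl}Z$ with $\emptyset\ne Z\in Y_A$. As $\tau$ is a face of that simplex, $A=\operatorname{cl}Z$ for such a $Z$. Then $Z\subseteq A$, whereas $Z\subseteq V\setminus A$ by the definition of $Y_A$. This is a contradiction. □

We can now answer the question of the introduction.

**Theorem 4.2** *Every placement of $m$ examples in $\mathbb R^n$ has a collapsing labeling if and only if*

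$$m\ge k_1+\dots+k_r+(r-1)n .$$

*Proof* (*The if direction*) Let $k=\max_jk_j$ and $\mu_F=\max(0,1-|F|/k)$. Define $R_F$ as in (P3), but on the examples of $E\setminus F$ and with each class having total weight $\mu_F$.

If $\mu_F=0$, then $R_F=\{\boldsymbol 0\}$. Otherwise we get a point of $R_F$ by choosing $k-|F|$ examples and giving them weight $1/k$ in every class.

It is enough to check (i) for $F'=F\cup\{i\}$. Give example $i$ the weight $\mu_F-\mu_{F'}\in\{0,1/k\}$ in every class. This respects the upper bounds and adds the same vector to all $r$ weighted sums.

For (ii), let $\mu_F>0$. A class with $k_j=k$ has $k_j\mu_F=k_j-|F|$, and every class has $k_j\mu_F\le k_j$. Lemma 3.1 therefore gives

$$\omega(R_F)\le\sum_j\lceil k_j\mu_F\rceil+(r-1)n\le\sum_jk_j-|F|+(r-1)n\le m-|F| .$$

By Lemma 4.1, (P3) has a disjoint solution.

(*The only-if direction*) If $m$ is smaller, we can place at most $r-1$ examples at each of $\boldsymbol e_1,\dots,\boldsymbol e_n$, and fewer than $\sum_jk_j$ at the origin. For each $l$, some class has no example at $\boldsymbol e_l$. So a common point of the hulls must be $\boldsymbol 0$, and all weight must be on examples at the origin. Class $j$ then needs $k_j$ of them, which is impossible. □

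*Remark* The optimal value of (P2) is continuous in the data, and there are finitely many labelings. Hence the last example can be perturbed into general position. The theorem also covers arbitrary real $D_j\in(0,1]$, with $k_j=\lceil1/D_j\rceil$. Lowering $D_j$ to $1/k_j$ only shrinks the hull, and the same example proves necessity.

## 5 Extension to Restricted Compositions

Let $\mathcal M$ be a matroid on $E$, with rank function $\rho$ and rank $k\ge1$. A composed example of class $j$ is now the centroid of a base of $\mathcal M$ whose members all have label $j$. We let $H_j$ be the convex hull of these centroids, and define collapsing labelings as before. The uniform matroid gives the composed examples of [4].

Write $P(\mathcal M)$ for the convex hull of the incidence vectors of the bases. Write $\mathcal M/F$ for the contraction of $F$, a matroid of rank $k-\rho(F)$ on $E\setminus F$.

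**Lemma 5.1** *The base polytope of a matroid of rank $k$ has excess at most $k$.*

*Proof* Adjacent vertices of a base polytope differ by the exchange of one element [14]. Let $G$ be a face, and let the base $B$ be a vertex of $G$. The face lies in the cone generated by its edges at $B$. So for each $i\in\operatorname{supp}G\setminus B$, some edge of $G$ has direction $\boldsymbol e_i-\boldsymbol e_{i'}$ with $i'\in B$. Choosing one such edge for each $i$ gives linearly independent directions. Hence $\dim G\ge|\operatorname{supp}G|-k$. □

Define the *surplus* of $\mathcal M$ by

$$\sigma_r(\mathcal M)=\min\big\{\,|E\setminus F|-r\,(k-\rho(F))\ :\ F\subseteq E,\ \rho(F)<k\,\big\}.$$

**Theorem 5.2** *For every matroid $\mathcal M$ of positive rank, every $r\ge2$, and every $n\ge0$, the following are equivalent.*

(a) *Every placement of the examples in $\mathbb R^n$ has a collapsing labeling with $r$ classes.*

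(b) *For every $A\subseteq E$ with $|A|\le(r-1)n$, the set $E\setminus A$ contains $r$ pairwise disjoint bases of $\mathcal M$.*

(c) *$\sigma_r(\mathcal M)\ge(r-1)n$.*

*Proof* (a) ⇒ (b): Distribute the examples of $A$ over $\boldsymbol e_1,\dots,\boldsymbol e_n$, at most $r-1$ at each, and place the others at the origin. As in Theorem 4.2, the common point of a collapsing labeling must be $\boldsymbol 0$. All coordinates are nonnegative, so each class contains a base that avoids $A$.

(b) ⇒ (c): Let $\rho(F)<k$. Take $A\subseteq E\setminus F$ of size $\min((r-1)n,|E\setminus F|)$. Each of the $r$ bases from (b) has at least $k-\rho(F)\ge1$ elements outside $F\cup A$. Hence $|A|=(r-1)n$ and $|E\setminus F|\ge(r-1)n+r(k-\rho(F))$.

(c) ⇒ (a): We apply Lemma 4.1 to

$$R_F=\Big\{\boldsymbol s\in P(\mathcal M/F)^r\ :\ \sum_{i\notin F}s_{i1}\boldsymbol x_i=\dots=\sum_{i\notin F}s_{ir}\boldsymbol x_i\Big\}.$$

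This polytope is nonempty, because all classes may use the same base.

To check (i), let $F\subseteq F'$, and let $J$ be a maximal subset of $F'\setminus F$ that is independent in $\mathcal M/F$. For every base $B$ of $\mathcal M/F'$, the set $J\cup B$ is a base of $\mathcal M/F$. So a point of $R_{F'}$ extends to a point of $R_F$ by appending the incidence vector of $J$ in every class.

To check (ii), note that $R_F=\{\boldsymbol 0\}$ if $\rho(F)=k$. Otherwise Lemmas 3.1 and 5.1, together with (c), give

$$\omega(R_F)\le r(k-\rho(F))+(r-1)n\le|E\setminus F| .$$

We obtain $r$ points of $P(\mathcal M)$ with disjoint supports and equal weighted sums. Give label $j$ to the support of the $j$th point, and label unused examples arbitrarily. Each point is a convex combination of bases inside its own support. So the common sum, divided by $k$, lies in every $H_j$. □

**Examples with Sources** Suppose that the examples come from at least $k$ sources, of sizes $m_1\ge m_2\ge\cdots$, and that a composed example must use $k$ different sources. Condition (c) becomes

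$$m-(m_1+\dots+m_t)\ge r(k-t)+(r-1)n\qquad(0\le t<k).$$

If no source has more than $r$ examples, the case $t=0$ implies the others. The restriction then costs no additional examples.

**Spanning Trees** Let $\mathcal M$ be the cycle matroid of a connected graph with at least two vertices and edge connectivity $\lambda$. Taking $F$ to be the complement of a minimum cut gives $\sigma_r\le\lambda-r$. Conversely, if the spanning subgraph with edge set $F$ has $t\ge2$ components, then

$$|E\setminus F|-r(t-1)\ \ge\ \frac{\lambda t}{2}-r(t-1)\ =\ \lambda-r+(t-2)\Big(\frac\lambda2-r\Big).$$

Therefore

$$\sigma_r=\lambda-r\quad\text{whenever }\lambda\ge2r. \tag{2}$$

Since $(r-1)(n+1)+1\ge2r$ for $n\ge2$, we get the following.

**Corollary 5.3** *Let $n\ge2$. A graph with at least two vertices is $((r-1)(n+1)+1)$-edge-connected if and only if it has the following property. For any $n$ cost functions on the edges, there are $r$ edge-disjoint connected spanning subgraphs, each with a probability distribution on its spanning trees, such that all $r$ distributions have the same $n$ expected costs.*

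Packing $(r-1)(n+1)+1$ disjoint trees and then applying Tverberg's theorem would in general require twice this connectivity.

## 6 Extension to Nonlinear Compositions

So far a weight vector $\boldsymbol s\in P(\mathcal M)$ has produced the point $\frac1k\sum_is_i\boldsymbol x_i$. We now allow any continuous function of $\boldsymbol s$, for example averaging followed by a nonlinear feature map. The sets $R_F$ are no longer polytopes, so we study the space of disjoint weights directly.

Let $K$ be the set of disjoint points of $P(\mathcal M)^r$. It is a union of faces. Its connectedness when $\sigma_r\ge1$ corresponds to a reconfiguration theorem of Hanaka et al. [15]. Wdowinski [23] gives related higher connectivity bounds for spaces of transversals. We include a direct proof of the bound we need.

**Lemma 6.1** *Suppose that $\sigma=\sigma_r(\mathcal M)\ge0$. Then $\tilde H_q(K)=0$ for all $q\le\sigma-1$, with any coefficients.*

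*Proof* Let $G_{ij}$ be the face of $P(\mathcal M)^r$ on which $s_{ij'}=0$ for all $j'\ne j$. Put $K_i=\bigcup_jG_{ij}$, so that $K=\bigcap_iK_i$. We first show that, for every nonempty $I\subseteq E$,

$$\tilde H_q\Big(\bigcup_{i\in I}K_i\Big)=0\quad\text{for }q\le|I|+\sigma-2. \tag{3}$$

Put $F=E\setminus I$. For $i\in I$, define the faces $G'_{ij}$ of $P(\mathcal M/F)^r$ by the same equations. A subset of $I$ is avoided by some base of $\mathcal M$ if and only if it is avoided by some base of $\mathcal M/F$. Hence the families $(G_{ij})$ and $(G'_{ij})$, indexed by $I\times[r]$, have the same nerve. By Fact 1 it suffices to consider the union of the $G'_{ij}$.

If $\rho(F)=k$, this union is a single point. Otherwise, a face not contained in it has at least two support coordinates for each $i\in I$. By Lemmas 3.1(b) and 5.1, its dimension is at least

$$2|I|-r(k-\rho(F))\ge|I|+\sigma .$$

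So Fact 1 gives (3).

It remains to apply the following standard statement with $d=\sigma-1$. *If every union of $t\ge1$ of the subcomplexes $K_1,\dots,K_m$ has zero reduced homology up to degree $t+d-1$, then their intersection has zero reduced homology up to degree $d$.*

We prove it by induction on $m$, the case $m=1$ being trivial. Put $L=\bigcap_{i<m}K_i$. Both $L$ and $K_m$ have zero reduced homology up to degree $d$. The $m-1$ complexes $K_i\cup K_m$ satisfy the hypothesis with $d+1$ in place of $d$. So their intersection, which is $L\cup K_m$, has zero reduced homology up to degree $d+1$. The Mayer–Vietoris sequence

$$\tilde H_{q+1}(L\cup K_m)\to\tilde H_q(L\cap K_m)\to\tilde H_q(L)\oplus\tilde H_q(K_m)$$

finishes the proof. □

**Theorem 6.2** *If $r$ is a prime power, the conditions of Theorem 5.2 are also equivalent to the following.*

(d) *For every continuous $f:P(\mathcal M)\to\mathbb R^n$, there are points $\boldsymbol s^1,\dots,\boldsymbol s^r$ with pairwise disjoint supports and $f(\boldsymbol s^1)=\dots=f(\boldsymbol s^r)$.*

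*Proof* Taking $f$ linear shows that (d) implies (a). Now assume (c). For $n=0$ we need only $K\ne\emptyset$, which holds by Lemma 6.1. So let $n\ge1$ and $r=p^a$.

Identify the classes with the elements of $(\mathbb Z_p)^a$, and let this group permute them by translation. The action on $K$ is free, because nonzero vectors with disjoint supports are distinct. Suppose that $f$ violates (d). Subtract from $f(\boldsymbol s^1),\dots,f(\boldsymbol s^r)$ their mean, and normalize the resulting tuple. This gives an equivariant map from $K$ to the unit sphere of

$$\Big\{(\boldsymbol w_1,\dots,\boldsymbol w_r)\in(\mathbb R^n)^r:\sum_j\boldsymbol w_j=\boldsymbol 0\Big\}.$$

The sphere has dimension $(r-1)n-1\le\sigma_r-1$, and none of its points is fixed by the whole group. By Lemma 6.1, this contradicts Fact 3. □

The assumption on $r$ cannot be dropped. For uniform matroids of rank one, the implication (c) ⇒ (d) is the topological Tverberg theorem, which fails in high dimensions for every other $r$ [10].

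Our last consequence follows the known route from Tverberg-type theorems to Kneser-type theorems [19]. Let $\chi_r(\mathcal M)$ be the least number of colors for the bases such that no $r$ pairwise disjoint bases have the same color. If $\sigma_r<0$, there are no $r$ disjoint bases, and $\chi_r=1$.

**Corollary 6.3** *If $r$ is a prime power and $\sigma_r(\mathcal M)\ge0$, then*

$$\chi_r(\mathcal M)=\Big\lfloor\frac{\sigma_r(\mathcal M)}{r-1}\Big\rfloor+2 .$$

*In particular, for the spanning trees of any 4-edge-connected graph, $\chi_2$ equals the edge connectivity.*

*Proof* Put $n=\lfloor\sigma_r/(r-1)\rfloor$, and consider any coloring with $n+1$ colors. Identify the colors with the vertices of a simplex in $\mathbb R^n$. Triangulate $P(\mathcal M)$ without new vertices, send each base to its color, and extend affinely on each cell.

Theorem 6.2 gives points $\boldsymbol s^1,\dots,\boldsymbol s^r$ with disjoint supports and a common image. Choose a color whose barycentric coordinate in that image is positive. Each $\boldsymbol s^j$ gives positive weight to a base of that color, and this base lies in the support of $\boldsymbol s^j$. These $r$ bases are disjoint, so $\chi_r\ge n+2$.

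Conversely, condition (c) fails for $n+1$. By Theorem 5.2, there is a set $A$ of at most $(r-1)(n+1)$ elements whose complement contains no $r$ disjoint bases. Split $A$ into $n+1$ groups of at most $r-1$ elements. Color each base by the first group it meets, and use one more color for the bases that avoid $A$. No color contains $r$ disjoint bases.

The last statement follows from (2). □

For uniform matroids, this formula is due to Lovász [18] when $r=2$, and to Alon, Frankl, and Lovász [3] for all $r$. We have not proved it for general matroids when $r$ is not a prime power. Also, apart from Sect. 2.2, our proofs give no efficient way to find a collapsing labeling. Whether one can be found in polynomial time for fixed $r$ and $n$, given an independence oracle for $\mathcal M$, is left open.

## References

1. Aharoni, R., Berger, E.: The intersection of a matroid and a simplicial complex. Trans. Am. Math. Soc. **358**, 4895–4917 (2006)
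2. Alishahi, M., Hajiabolhassan, H.: On chromatic number and minimum cut. J. Comb. Theory Ser. B **139**, 27–46 (2019)
3. Alon, N., Frankl, P., Lovász, L.: The chromatic number of Kneser hypergraphs. Trans. Am. Math. Soc. **298**, 359–370 (1986)
4. Balcázar, J.L., Dai, Y., Tanaka, J., Watanabe, O.: Provably fast training algorithms for support vector machines. Theory Comput. Syst., DOI 10.1007/s00224-007-9094-6
5. Bárány, I., Kalai, G., Meshulam, R.: A Tverberg type theorem for matroids. In: A Journey Through Discrete Mathematics. Springer (2017)
6. Bárány, I., Shlosman, S.B., Szűcs, A.: On a topological generalization of a theorem of Tverberg. J. Lond. Math. Soc. (2) **23**, 158–164 (1981)
7. Bennett, K.P., Bredensteiner, E.J.: Duality and geometry in SVM classifiers. In: Proc. ICML 2000, pp. 57–64
8. Bern, M., Eppstein, D.: Optimization over zonotopes and training support vector machines. arXiv:cs/0105017 (2001)
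9. Björner, A.: Topological methods. In: Handbook of Combinatorics, pp. 1819–1872. Elsevier (1995)
10. Blagojević, P.V.M., Frick, F., Ziegler, G.M.: Barycenters of polytope skeleta and counterexamples to the topological Tverberg conjecture, via constraints. J. Eur. Math. Soc. **21**, 2107–2116 (2019)
11. De Loera, J.A., Goaoc, X., Meunier, F., Mustafa, N.: The discrete yet ubiquitous theorems of Carathéodory, Helly, Sperner, Tucker, and Tverberg. Bull. Am. Math. Soc. **56**, 415–511 (2019)
12. Edmonds, J.: Lehman's switching game and a theorem of Tutte and Nash-Williams. J. Res. Natl. Bur. Stand. **69B**, 73–77 (1965)
13. García-Colín, N., Raggi, M., Roldán-Pensado, E.: A note on the tolerant Tverberg theorem. Discrete Comput. Geom. **58**, 746–754 (2017)
14. Gelfand, I.M., Goresky, R.M., MacPherson, R.D., Serganova, V.V.: Combinatorial geometries, convex polyhedra, and Schubert cells. Adv. Math. **63**, 301–316 (1987)
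15. Hanaka, T., Iwamasa, Y., Kobayashi, Y., Okada, Y., Saito, R.: Basis sequence reconfiguration in the union of matroids. In: Proc. ISAAC 2024
16. Jenssen, R., Kloft, M., Zien, A., Sonnenburg, S., Müller, K.-R.: A scatter-based prototype framework and multi-class extension of support vector machines. PLoS ONE **7**(10) (2012)
17. Kalai, G., Meshulam, R.: A topological colorful Helly theorem. Adv. Math. **191**, 305–311 (2005)
18. Lovász, L.: Kneser's conjecture, chromatic number, and homotopy. J. Comb. Theory Ser. A **25**, 319–324 (1978)
19. Sarkaria, K.S.: A generalized Kneser conjecture. J. Comb. Theory Ser. B **49**, 236–240 (1990)
20. Soberón, P.: Tverberg's theorem and multi-class support vector machines. Preprint (2024)
21. Tverberg, H.: A generalization of Radon's theorem. J. Lond. Math. Soc. **41**, 123–128 (1966)
22. Volovikov, A.Yu.: On a topological generalization of the Tverberg theorem. Math. Notes **59**, 324–326 (1996)
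23. Wdowinski, R.: Hall's theorem for reconfigurations and higher dimensional topological connectedness. Preprint (2025)
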